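# When and Why Random State Labels Make Automata Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund et al. (1993) showed that a *typical* finite automaton, one with a worst-case transition graph and randomly labeled states, can be learned efficiently from a random walk. We determine what happens when the inputs are arbitrary. Let the $n$ states carry random labels from $m=(\log n)^\beta$ values. For $\beta>1/2$ we prove a *No Large Confusion* theorem: two walks that read the same word and show the same labels must merge before they visit $O(\log n/\log m)$ states. This gives a polynomial-time learner that, for every graph and almost every labeling, makes $n^{1+o(1)}$ mistakes on every input sequence. For $\beta<1/2$, no polynomial-time learner has a polynomial mistake bound, under cryptographic assumptions. If the inputs are fixed before the labels are drawn, one-bit labels give inverse-polynomial error in time $n^{O(\log\log n)}$, and this too is conditionally optimal.

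## 1 Introduction

Predicting a finite automaton from passive observation is cryptographically hard in the worst case [1]. Freund, Kearns, Ron, Rubinfeld, Schapire and Sellie [2] obtained efficient algorithms by keeping the graph arbitrary and drawing the state labels at random. They also need the *inputs* to be random, or at least semi-random at every step. The inputs produced by a program, a controller or an opponent need not contain any randomness. Their work leaves open whether random labels suffice on their own.

To our knowledge, no subexponential algorithm was known for this model with arbitrary inputs and inverse-polynomial error. Other positive results let the learner choose the inputs [3, 4], or make both the graph and the inputs random [5]. We show that the answer depends on the number of label bits, with a threshold at

$$\tfrac12\log\log n\ \text{ bits per state.}$$

Above the threshold, every automaton is learnable in polynomial time against an adversary who knows the labels, with a nearly optimal number of mistakes (Thm. 2). Below it, learning is cryptographically hard (Thm. 3). For comparison, naming the state takes $\log n$ bits.

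We also treat inputs that are arbitrary but independent of the labels. With $m$ label values, the time needed for inverse-polynomial error is $n^{\Theta(1+\log\log n/\log m)}$, where the lower bound is again conditional (Thm. 4). Both algorithms give distribution-free PAC learners for *every* deterministic finite automaton (DFA), provided the training words are annotated with a short random hash of each visited state (Cor. 1).

## 2 Theoretical Characterization of Typical Automata under Arbitrary Inputs

Sec. 2.1 defines the prediction problem. Sec. 2.2 gives the structural theorem and the learning guarantee that follows from it. Sec. 2.3 describes what changes with shorter labels.

### 2.1 Setup

A *graph* is a triple $(Q,\delta,q_0)$ with $|Q|=n$ and $\delta:Q\times\Sigma\to Q$. The alphabet size $k=|\Sigma|\ge2$ is fixed. After the graph is chosen, a *labeling* $\gamma:Q\to[m]$ is drawn uniformly, where $2\le m\le n$. A *target* is any function $f:Q\to Y$ with $|Y|\le n^2$, and it may depend on $\gamma$. The automata of [2] have $k=m=2$ and $f=\gamma$.

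The learner knows $n,m,\Sigma,Y$ and sees $\gamma(q_0)$. At time $t=0,1,\dots$ it receives a letter $a_{t+1}$ and predicts $f(q_{t+1})$, where $q_{t+1}=\delta(q_t,a_{t+1})$. It then sees $f(q_{t+1})$ and $\gamma(q_{t+1})$. It cannot choose letters, reset the automaton or abstain.

Logarithms are in base 2. Throughout, $n$ is sufficiently large, and constants may depend on $k$ and on the fixed exponent $\beta$.

### 2.2 Theory

A walk can circle among a few states indefinitely, so no window of fixed length is guaranteed to reveal its position. We therefore measure a window by the number of distinct states in it.

**Definition 1 (Confusion).** A *confusion* is a pair of walks $p_0,\dots,p_t$ and $p'_0,\dots,p'_t$ that read the same word, such that $\gamma(p_i)=\gamma(p'_i)$ for all $i$ and $p_t\ne p'_t$. Its *size* is the number of distinct states visited by the two walks together.

**Theorem 1 (No Large Confusion).** *Let $\beta>1/2$ and $m\ge(\log n)^\beta$. Put $\theta=1-\frac1{2\beta}$ and*

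$$r=\left\lceil\frac{64k^2\log n}{\theta\log m}\right\rceil .$$

*For every graph, with probability at least $1-1/n$ over $\gamma$, there is no confusion of size $r$ or more.*

The theorem covers all words of all lengths at once. It implies that the labeled subgraph on the last $r$ distinct states visited identifies the current state. The learner does not see this subgraph, but there are few enough candidates for it to try them all.

**Theorem 2 (Learning from Arbitrary Inputs).** *Let $\beta>1/2$ and $m\ge(\log n)^\beta$. There is a deterministic learner, using $n^{O(1)}$ time per round, with the following guarantee. For every graph, with probability at least $1-1/n$ over $\gamma$, it makes at most $n^{1+o(1)}$ mistakes for every target and every infinite input sequence.*

Appx. B proves both theorems. The mistake bound is optimal up to the factor $n^{o(1)}$: on a cycle with $f=\gamma$, every learner makes at least $(n-1)/2$ mistakes in expectation.

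### 2.3 How Label Length Affects Learnability

Our lower bounds use a weak pseudorandom function. This is a Boolean function $F_K(x)$ with a random key $K\in\{0,1\}^\kappa$, computed by a formula of size $\mathrm{poly}(\kappa)$ in $(K,x)$. A distinguisher receives pairs $(x_i,b_i)$ with independent uniform $x_i$. It must decide whether $b_i=F_K(x_i)$ or the $b_i$ are independent fair bits.

- **Assumption A.** For some such $F$, polynomial-size distinguishers have negligible advantage. This follows from the decisional Diffie–Hellman assumption [6].
- **Assumption B.** For some such $F$ with a uniform key, and some $\eta>0$, distinguishers of size $2^{\eta\kappa}$ have advantage at most $2^{-\eta\kappa}$ for all large $\kappa$. Candidates with structured keys appear in [7].

Assumption B implies Assumption A.

**Theorem 3 (Hardness Below the Threshold).** *Let $2\le m\le(\log n)^\beta$ with $\beta<1/2$. Suppose one of the following:*

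1. *$k\ge3$ and Assumption A holds;*
2. *$k=2$, $\beta<1/3$ and Assumption A holds;*
3. *$k=2$ and Assumption B holds.*

*Take any randomized learner using time $\mathrm{poly}(n,t)$ in round $t$, and any polynomial $P$. Then there is an $n$-state graph such that, for a $1-o(1)$ fraction of labelings, some input sequence causes more than $P(n)$ mistakes on $f=\gamma$ with probability at least $1/2$.*

The exponent $1/2$ comes from a gadget with $O(m^2)$ states that can imitate any sequence of labels. When $m^2\log m=o(\log n)$, one of polynomially many copies receives the required labels by chance, and the adversary hides a computation there (Appx. C). An adversary who does not see the labels is much weaker.

**Theorem 4 (Oblivious Inputs).**

*(a) Let $2\le m\le n$, $\varepsilon\in(0,1)$ and $u=n/\varepsilon$. There is a learner using time $u^{O(1+\log\log u/\log m)}$ per round such that, for every graph and every fixed input sequence of length $T$, the expected number of mistakes over $\gamma$ is at most $\varepsilon T+u^{O(1)}$.*

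*(b) Suppose Assumption B holds and $\log m=o(\log\log n)$. If a learner uses time $D$ per round and makes at most $T/n+D$ expected mistakes on $f=\gamma$, for all graphs and fixed input sequences, then $D\ge n^{\Omega(\log\log n/\log m)}$.*

In the range not covered by (b), namely $\log m=\Omega(\log\log n)$, part (a) is already polynomial for $\varepsilon=1/\mathrm{poly}(n)$.

**Corollary 1 (PAC Learning with Hashed States).** *Fix any $n$-state DFA and draw $\gamma$. Each training word has length at most $\ell$ and comes with its acceptance bit and the labels of the states it visits. Test words come with no labels. Acceptance can be predicted with expected error $\varepsilon$ in each of the following cases.*

*(a) If $m\ge(\log n)^\beta$ with $\beta>1/2$, then $n^{1+o(1)}/\varepsilon$ examples and polynomial time suffice. With probability at least $1-1/n$, this holds for all distributions on words simultaneously.*

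*(b) If $m=2$ and the distribution is fixed before $\gamma$, then $\mathrm{poly}(n\ell/\varepsilon)$ examples and time $(n\ell/\varepsilon)^{O(\log\log(n\ell/\varepsilon))}$ suffice. Here the expectation includes $\gamma$.*

## 3 Conclusion

**An intermediate-supervision view.** The labels form a compressed trace of a computation. Cor. 1 shows that this trace need not be designed for the task or come close to naming the state. A random hash of $(\frac12+c)\log\log n$ bits, for any fixed $c>0$, removes the computational obstacle to learning DFAs.

**Limitations.** Our learners assume noiseless labels and do not output an $n$-state automaton. Their running-time exponents are large. The lower bounds are conditional, and the critical case $\beta=1/2$ is not determined.

**Conclusion.** Random inputs are unnecessary for learning typical automata once the labels exceed the threshold. With the original one-bit labels, arbitrary inputs are intractable when they depend on the labels, and cost $n^{\Theta(\log\log n)}$ time when they do not.

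# Appendix

## A Related Work

Trakhtenbrot and Barzdin [8] showed that, under a random labeling, inequivalent states are separated by words of logarithmic length. Freund et al. [2] turn this into passive learning by using the random walk to sample those words. An arbitrary input sequence may never supply them. Angluin et al. [4] study added state labels, including random ones, when the learner makes queries. Thm. 1 can be read as saying that every word acts as a homing sequence [3, 11] along any walk that visits enough states.

Cheng [5] learns automata with random transitions from uniform words, using only the final label. That model has less feedback than ours, but requires both a random graph and random inputs. For worst-case labels, finding a smallest consistent machine is NP-hard even from a single trace [9]. Short-window prediction in the style of [10] costs $n^{O(1/\varepsilon)}$, which is exponential at error $1/n$.

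Several of our tools are known. Propagating the distinctness of two states backward along a common word goes back to Moore [11]; Yu et al. [12] use it to show that an auxiliary label prevents collapse in latent dynamics models. The fixed-word estimate in Appx. B.2 follows the counting arguments of [2, 8]. The weight update is Blum's specialist version [14] of Winnow [13]. The lower bounds combine Barrington's theorem [15] with the cryptographic approach of [1].

## B Proof

We first prove Thm. 1: for $m\ge(\log n)^\beta$, a confusion of size at least $r$ exists with probability at most $1/n$. We need a count of connected sets.

**Lemma 1.** *Fix $R\subseteq Q$. There are at most $2^{ks}$ sets $S\supseteq R$ of size $s$ in which every state is reachable from $R$ by a walk inside $S$.*

*Proof.* Explore $S$ from $R$ by breadth-first search in a fixed order. For each of the $ks$ outgoing edges, record whether it ends in $S$. These bits determine $S$. ∎

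*Proof of Theorem 1.* Suppose there is a confusion of size at least $r$. Walks that meet stay together, so $p_i\ne p'_i$ for every $i$, and every prefix is a confusion. Each step adds at most two states. We may therefore assume that the visited set $S$ has size $s\in\{r,r+1\}$.

For large $n$ we have $64k^2\le s\le\log n$. By Lemma 1, $S$ belongs to a family of at most $n^22^{ks}$ sets that does not depend on $\gamma$.

Call a label *heavy* if more than $\sqrt s$ states of $S$ carry it, and call those states heavy too. There are fewer than $\sqrt s$ heavy labels. Write

$$\pi_s=(\sqrt s/m)^{s/(8k)}.$$

We show that one of a small number of events occurs, each of probability at most $\pi_s$.

**Case A: at least $s/(4k)$ states are heavy.** Let $U$ contain one state of $S$ for each heavy label, and let $Z$ contain the other heavy states. Then

$$|U|\le\sqrt s,\qquad |Z|\ge \frac{s}{4k}-\sqrt s\ge\frac{s}{8k},\qquad \gamma(Z)\subseteq\gamma(U).$$

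For fixed disjoint $U,Z$ of these sizes, the inclusion has probability at most $\pi_s$. Given $S$, there are at most $3^s$ choices of $(U,Z)$.

**Case B: fewer than $s/(4k)$ states are heavy.** For $z\in S\setminus\{p_0,p'_0\}$, consider the first step at which either walk enters $z$. Say that this walk moves from $x_z$ to $z$ on the letter $a_z$, while the other moves from $x'_z$ to $z'$. Then

$$\gamma(x'_z)=\gamma(x_z),\qquad z'=\delta(x'_z,a_z),\qquad\gamma(z)=\gamma(z').$$

None of $x_z,x'_z,z'$ equals $z$. The first two were visited before $z$, and the walks never meet.

Each heavy state has at most $k$ successors, so $x_z$ is heavy for fewer than $s/4$ states $z$. Let $Z_0$ be the set of $z$ for which $x_z$ is not heavy. Then $|Z_0|\ge 3s/4-2\ge s/2$.

Form an undirected graph on $Z_0$ by joining each $z$ to those of $x_z,x'_z,z'$ that lie in $Z_0$. Every induced subgraph has average degree at most 6, so this graph is 7-colorable. It therefore has an independent set $Z$ with $|Z|\ge s/14\ge s/(8k)$. For every $z\in Z$, the three states $x_z,x'_z,z'$ lie in $S\setminus Z$.

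The set $E=\{(x_z,a_z):z\in Z\}\subseteq S\times\Sigma$ determines $Z$ and the map $z\mapsto(x_z,a_z)$. Define

$$\Gamma_z=\{\gamma(\delta(x,a_z)):\ x\in S\setminus Z,\ \delta(x,a_z)\in S\setminus Z,\ \gamma(x)=\gamma(x_z)\}.$$

Since $x_z$ is not heavy, and $x=x'_z$ meets the three conditions,

$$|\Gamma_z|\le\sqrt s\quad\text{and}\quad\gamma(z)\in\Gamma_z\qquad\text{for all }z\in Z.\tag{1}$$

Now fix $S$ and $E$, and reveal the labels outside $Z$. This determines every $\Gamma_z$, while the labels on $Z$ remain independent and uniform. Hence (1) has probability at most $\pi_s$. Given $S$, there are at most $2^{ks}$ choices of $E$.

**Union bound.** We have $\sqrt s\le\sqrt{\log n}\le m^{1-\theta}$, so $\pi_s\le m^{-\theta r/(8k)}\le n^{-8k}$. Also $3^s\le2^{ks}\le n^k$. The total probability is at most

$$\sum_{s\in\{r,r+1\}}n^22^{ks}(3^s+2^{ks})\pi_s\le4n^{2-6k}\le1/n.\qquad∎$$

### B.1 The learner

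The learner has parameters $r$, $L$ and $J$. It divides time into *blocks* $I_j=\{jL,\dots,(j+1)L-1\}$ for $0\le j<J$. We allow a single infinite block starting at time 0.

A *patch* $B$ consists of a partial transition function $\delta_B:[r]\times\Sigma\rightharpoonup[r]$ and labels $g:[r]\to[m]$. A *run* of $B$ over $[\tau,t]$ is a sequence $v_\tau,\dots,v_t$ with $g(v_i)=\gamma(q_i)$ for $\tau\le i\le t$ and $v_i=\delta_B(v_{i-1},a_i)$ for $\tau<i\le t$. For each patch $B$ and each $v\in[r]$ there are two kinds of *detector*.

- The *floating* detector $(B,v)$ fires at $t\in I_j$ if, for some $\tau\in I_j$ with $\tau\le t$, a run over $[\tau,t]$ visits all $r$ vertices and ends at $v$.
- The *anchored* detector $(B,v,j)$ fires at $t$ if $t\in I_j$ and a run over $[jL,t]$ starts at $1$ and ends at $v$.

A *rule* is a triple $(d,a,y)$ consisting of a detector, a letter and a value in $Y$. It is *awake* at time $t$ if $d$ fires and $a_{t+1}=a$, and it then votes for $y$. The number of rules is

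$$N=(r+1)^{kr}\,m^r\,r\,(J+1)\,k\,|Y|.$$

**Algorithm.** Give every rule weight 1. Predict the value with the largest awake weight. After a mistake, multiply the weights of correct awake rules by $3/2$ and those of incorrect awake rules by $1/2$.

To track the floating detectors, store for each patch the attainable pairs (current vertex, visited set). There are at most $r2^r$ such pairs. An anchored detector needs only its current vertex. A round therefore takes time polynomial in $N$ and in the number of mistakes so far, which bounds the bit length of the weights.

For $t\in I_j$, let $X_t$ count the pairs $(\tau,p)$, with $jL\le\tau\le t$ and $p\in Q$, for which the walk from $p$ reading $a_{\tau+1}\cdots a_t$ and the true walk $q_\tau,\dots,q_t$ form a confusion of size at least $r$.

**Lemma 2.** *For every labeling, target and input sequence, the number of mistakes is at most*

$$2kr(n2^{kr}+J)\log N+2\sum_tX_t .$$

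*Proof.* A numbered set $S$ of at most $r$ states defines a patch: keep its labels and the transitions inside it, and leave any unused vertices isolated. We single out the following detectors, each associated with a state $q$.

- For each set $S$ of exactly $r$ states that is the visited set of a walk, fix a numbering and take the floating detector for each $q\in S$.
- For each block $j$, let $S_j$ consist of the first $r$ distinct states visited in the block, or all of them if there are fewer. Number $q_{jL}$ as 1, and take the anchored detector for each $q\in S_j$.

For such a detector $d$ and any letter $a$, call the rule $(d,a,f(\delta(q,a)))$ *genuine*. By Lemma 1 there are at most $kr(n2^{kr}+J)$ genuine rules.

*Some awake genuine rule is always correct.* Let $t\in I_j$. If the true walk has stayed in $S_j$ since time $jL$, the anchored detector for $q_t$ fires. Otherwise the walk has visited more than $r$ states in this block. Some suffix $q_\tau,\dots,q_t$ within the block then visits exactly $r$ states, and the floating detector for this set and $q_t$ fires.

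*At most $X_t$ awake genuine rules are incorrect.* If a chosen anchored detector for $q$ fires, its run is a walk from $q_{jL}$ reading the true letters. Hence $q=q_t$, and its rule is correct. Suppose instead that the floating detector for $(S,q)$ fires and its awake genuine rule is incorrect, so that $q\ne q_t$. Its run is a walk in the graph that visits exactly $S$, ends at $q$, and matches the observed letters and labels. The starting time and state of this walk are counted by $X_t$, and they determine $(S,q)$.

*Weights.* On a mistake, the correct awake weight is at most the incorrect awake weight. The total weight therefore never exceeds $N$. If a rule has been increased $c$ times and decreased $e$ times, then $(3/2)^c2^{-e}\le N$, so $c\le2\log N+2e$. Every mistake increases a genuine rule, and genuine rules are decreased at most $\sum_tX_t$ times in total. Summing over genuine rules gives the claim. ∎

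*Proof of Theorem 2.* Use one infinite block and the value of $r$ from Thm. 1. On the event of that theorem, $X_t=0$ for all times and all input sequences. Since $r+1\le\log n\le m^2$ and $m^r=n^{O(1)}$, we have $N=n^{O(1)}$. Since $r=O(\log n/\log\log n)$, we have $2^{kr}=n^{o(1)}$. Lemma 2 gives $n^{1+o(1)}$ mistakes, and the time per round is polynomial. ∎

### B.2 Oblivious inputs

*Proof of Theorem 4(a).* Set

$$r=\left\lceil\frac{10\log u}{\log m}\right\rceil,\qquad J=n2^{kr},\qquad L=\left\lceil\frac{8kr\log N}{\varepsilon}\right\rceil .$$

Both $J$ and $m^r$ are $u^{O(1)}$, so $N=u^{O(1+\log\log u/\log m)}$. In particular, $L=O(\varepsilon^{-1}\log^3u)\le u^2$.

Fix $t$ and $(\tau,p)$. The two walks in the definition of $X_t$ do not depend on $\gamma$. Suppose they end in different states and visit $s\ge r$ states. Join their two positions at each time by an edge. The walks never meet, so every component of the resulting graph has at least two vertices. The labels agree along the walks exactly when $\gamma$ is constant on each component, which has probability at most $m^{-s/2}$. Thus

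$$\mathbb E X_t\le nLm^{-r/2}\le u^{-2}\le\varepsilon/4 .$$

By Lemma 2, the expected number of mistakes in $T_0=JL$ rounds is at most

$$4krJ\log N+\varepsilon T_0/2\le\varepsilon T_0.$$

Restart the learner every $T_0$ rounds. The state at each restart does not depend on $\gamma$, so the same bound applies to each period. The last, incomplete period adds at most $T_0=u^{O(1)}$ mistakes. ∎

### B.3 Learning from annotated words

*Proof of Corollary 1.* Add an end letter $\dashv$ and two states, *yes* and *no*. From an original state, $\dashv$ leads to *yes* or *no* according to acceptance. From the two new states, every letter leads to $q_0$. The learner draws their labels itself, and the probability in the corollary includes this draw. Let $f$ equal $\gamma$ on the original states and take two fresh values on the new ones. An annotated word $w$ then supplies all the feedback for the input $w\dashv\dashv$.

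Feed $M$ training words to the online learner, and save its configuration just before a uniformly chosen one. To classify a test word $w$, run the saved learner on $w\dashv$, feeding back its own predictions as labels. If the learner would make no mistake on this input under true feedback, the two executions coincide and the answer is correct. The test word and the next training word have the same distribution given the saved configuration. So the expected error is at most the expected number of online mistakes divided by $M$.

For (a), apply Thm. 2 with a slightly smaller $\beta$ to account for the two extra states. For (b), apply Thm. 4(a) with error parameter $\varepsilon/(2\ell+4)$, and take $M=\lceil2T_0/\varepsilon\rceil$. ∎

## C Lower Bounds

We use Barrington's theorem [15] in the following form. From the formula for $F$ and an input $x$, one can compute in polynomial time a list of $\mathrm{poly}(\kappa)$ *instructions* $(i,\sigma_0,\sigma_1)$, where $i$ indexes a key bit and $\sigma_0,\sigma_1$ are permutations of $[5]$. Applying the permutations $\sigma_{K_i}$ in order sends $1$ to $1+F_K(x)$.

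### C.1 The reduction

Each construction below is a *machine*: a graph that depends on $K$, with a home state and a *core* of states that have prescribed labels. A copy of the machine is *good* if its core receives those labels.

In a good copy, we can run a *trial* on any $x$. The trial reads a word from the home state, and the last label shown is $1+F_K(x)$. The word and all earlier labels can be computed without $K$. A fixed word then returns to the home state, showing labels that depend only on that last label.

Given pairs $(x_i,b_i)$ for $i\le M$, a distinguisher simulates $M$ trials for the learner and uses $1+b_i$ as the last label of trial $i$. If $b_i=F_K(x_i)$, the simulation is exact. If the $b_i$ are fair bits, each of these $M$ predictions is wrong with conditional probability at least $1/2$. The learner then makes at least $M/3$ mistakes with probability $1-e^{-\Omega(M)}$. This proves:

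> (∗) If the simulation fits within the security bound for $F$ and $M\ge n$, then the learner makes at least $M/3$ mistakes in $M$ real trials with probability $1-o(1)$.

Our graphs contain $\lfloor\sqrt n\rfloor$ copies of the machine and are padded to $n$ states. If

$$|\text{core}|\cdot\log m\le\tfrac14\log n,\tag{2}$$

then the copies are good independently, each with probability at least $n^{-1/4}$. Some copy is therefore good with probability $1-o(1)$.

Every machine has a set $W$ of *register values* and a set of *commands*. Place the commands at the leaves of a full binary tree. The *control states* are the pairs $\langle z,v\rangle$ with $z\in W$ and $v$ an internal node, and $\langle z\rangle$ denotes the pair at the root. Bits move down the tree, and the last bit executes the command. A command that is a map $\varphi:W\to W$ leads from $\langle z\rangle$ to $\langle\varphi(z)\rangle$. All control states belong to the core. Unspecified transitions are self-loops.

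### C.2 Proof of Theorem 3

Attach the copies to an initial path on which $0$ advances and $1$ enters the home state of the corresponding copy. The distinguisher draws the labels, walks directly to the first good copy, and runs $M=3P(n)+n$ trials there.

**Case 1: alphabet $\{0,1,\#\}$.** Let $d=\lfloor\frac14\log n\rfloor$ and $\kappa=2^d$. Take $W=([5]\times\{0,1\})\cup\{\top\}$, with home state $\langle(1,0)\rangle$. Control states with value $\top$ have prescribed label 2, and the others have prescribed label 1. The commands are all maps $W\to W$, together with $\mathsf{look}_j$ for $j\in[5]$. There are two further components.

- *Tables.* Table $j\in[5]$ is a binary tree with nodes at depths $0,\dots,d-1$, on which $\#$ is a self-loop. From its root, the address $i\in\{0,1\}^d$ leads to $\langle(j,K_i)\rangle$. Only the root belongs to the core, and its prescribed label is 1.
- *Mimic.* For $z\in W$, $c\in[m]$ and $e\in\{0,\dots,m\}$, there is a core state $(z,c,e)$ with prescribed label $c$. The letter $\#$ increments $e$ modulo $m+1$. Either bit leads to $(z,e,0)$ if $e\ne0$, and to $\langle z\rangle$ if $e=0$.

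The command $\mathsf{look}_j$ sends $\langle(j,0)\rangle$ to the root of table $j$, and every other $\langle z\rangle$ to $(z,1,0)$.

To look up the address $i=i_1\cdots i_d$ in table $j$, let $c_1,\dots,c_{d-1}$ be the labels below the root on its path, and put $c_d=0$. Issue $\mathsf{look}_j$ and then read

$$\#^{c_1}i_1\ \#^{c_2}i_2\ \cdots\ \#^{c_d}i_d .$$

While a walk in the table waits on a self-loop, a walk in the mimic selects the label that the table will show next. Both therefore show the same labels at every step, and both return to control states on the last letter. The lookup changes $(j,0)$ to $(j,K_i)$ and preserves every other value. As long as the register is not $\top$, the labels depend on neither the register nor $K$.

To execute the instruction $(i,\sigma_0,\sigma_1)$, look up $i$ in all five tables and apply the map $(j,b)\mapsto(\sigma_b(j),0)$. After the last instruction, apply a map that fixes $(1,0)$ and sends $(2,0)$ to $\top$. The last label is now $1+F_K(x)$. The constant map to $(1,0)$ returns home, which completes the trial.

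The core has $O(m^2)$ states, so (2) holds for $\beta<1/2$. All copies together have $O(n^{3/4})$ states, and the simulation has size $\mathrm{poly}(\kappa)$. By (∗), the learner makes more than $P(n)$ mistakes with probability $1-o(1)$. The graph depends only on $K$, which is independent of the labels. Fixing $K$ by averaging proves the claim.

**Case 2: binary alphabet, $\beta<1/3$.** Encode $\#$ as $0$ and each bit $b$ as $1b$. Every state $x$ acquires a companion $x^+$, with transitions

$$\delta'(x,0)=\delta(x,\#),\qquad\delta'(x,1)=x^+,\qquad\delta'(x^+,b)=\delta(x,b).$$

Companions of control states have the same prescribed labels as the originals. A step down a table now shows two new labels, so the mimic must select two. Let its counter $e=(c',c'')$ cycle through $[m]\times\{0,\dots,m\}$, starting from a fixed $e_0$. The companion of $(z,c,e)$ has prescribed label $c'$. It leads to $(z,c'',e_0)$ if $c''\ne0$, and to $\langle z\rangle$ otherwise. The core has $O(m^3)$ states, so (2) holds, and the argument of Case 1 applies.

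**Case 3: binary alphabet, $\beta<1/2$.** We store the key in the lengths of paths. Put

$$\lambda=\lfloor\tfrac18\log n\rfloor,\qquad \Lambda=\lfloor n^{1/4}\rfloor,\qquad g=\lceil\log\log n\rceil,\qquad\kappa=g\lambda .$$

Split $K$ into $\lambda$-bit blocks $K^{(1)},\dots,K^{(g)}$. Add a value $\bot$ to the set $W$ of Case 1, keep all maps $W\to W$ as commands, and replace the tables and the mimic as follows.

- *Chains.* Chain $h\in[g]$ has states $1,\dots,\Lambda$ and a *cut* $\ell_h\in[\Lambda]$. The letter $0$ is a self-loop. The letter $1$ advances, except that from state $\ell_h$ it leads to the mimic state $(\bot,1,e_0)$. Only the first state belongs to the core, and its prescribed label is 1.
- *Mimic.* The core state $(z,c,e)$ has prescribed label $c$. On the letter $0$, the counter $e=(c',\varphi)$ cycles through $\{0,\dots,m\}\times W^W$, starting from a fixed $e_0$. The letter $1$ leads to $(\varphi(z),c',e_0)$ if $c'\ne0$, and to $\langle\varphi(z)\rangle$ otherwise.

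The command $\mathsf{look}_{j,h}$ sends $\langle(j,0)\rangle$ to the start of chain $h$, and every other $\langle z\rangle$ to $(z,1,e_0)$. The core has $O(m^2+g)$ states, so (2) holds.

For each chain of the chosen good copy, the distinguisher draws a uniform *script* $c_2,\dots,c_{\Lambda+1}\in[m]$, and sets $c_1=1$ and $c_{\Lambda+2}=0$. Let $\mathrm{code}(p)$ be the number of ones among $c_2,\dots,c_p$, modulo $2^\lambda$. For the analysis only, choose $\ell_h$ uniformly subject to

$$c_{\ell_h+1}=1,\qquad \mathrm{code}(\ell_h+1)=K^{(h)}.$$

Give chain state $p$ the label $c_p$ for $p\le\ell_h$, and a fresh uniform label for $p>\ell_h$. In the other copies, the cuts and the non-core labels are uniform.

A lookup issues $\mathsf{look}_{j,h}$ and runs phases $p=1,\dots,\Lambda+1$. Phase $p$ reads enough zeros to move the counter from $e_0$ to $(c_{p+1},\varphi_p)$, and then reads $1$. Here $\varphi_p$ fixes every value except $\bot$, which it sends to $(j,b)$, where $b$ is the requested bit of $\mathrm{code}(p)$.

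Every walk starts phase $p$ at a state labeled $c_p$. A walk in the chain starts phase $\ell_h+1$ with value $\bot$, and so acquires the requested bit of $K^{(h)}$. Trials now run as in Case 1, and the distinguisher needs only the scripts. Since $\kappa=\omega(\log n)$, Assumption B covers this polynomial-size simulation, and (∗) applies.

It remains to remove the dependence between the cuts and the labels. Fix a chain, and let $X\sim\mathrm{Bin}(\Lambda,1/m)$ count the positions $\ell\in[\Lambda]$ with $c_{\ell+1}=1$. Except with probability $O(m/\Lambda)$, we have $X\ge\Lambda/(2m)\ge2^\lambda$, so a cut exists. The codes split these positions into classes whose sizes differ by at most one. Since $K^{(h)}$ is uniform, the cut is within total variation distance $O(2^\lambda m/\Lambda)$ of a uniform choice among the $X$ positions.

Under that uniform choice, an admissible pair (script, cut) has probability $m^{-\Lambda}/X$. Compare the law that first draws $\ell_h$ uniformly from $[\Lambda]$ and then draws a uniform script with $c_{\ell_h+1}=1$. It gives each admissible pair probability $m^{-\Lambda}m/\Lambda$. The distance between these two laws is at most

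$$\mathbb E\,|1-mX/\Lambda|\le\sqrt{m/\Lambda}.$$

Under the second law, the labels of chain states $2,\dots,\Lambda$ are uniform and independent of the cut.

Summing over the $g$ chains, the pair (graph, labeling) is within distance $o(1)$ of a random graph with an independent uniform labeling. Whether some input sequence forces more than $P(n)$ mistakes with probability $1/2$ depends only on this pair. That property therefore has probability $1-o(1)$ under the independent law, and averaging fixes the graph. ∎

### C.3 Proof of Theorem 4(b)

Let $H$ be a power of two, and view a key of length $\kappa=H\log H$ as a table $K:\{0,\dots,H-1\}\to\{0,\dots,H-1\}$. Register values are pairs $(j,i)\in([5]\cup\{\top\})\times\{0,\dots,H-1\}$, and the home state is $\langle(1,0)\rangle$. The commands are

$$i\leftarrow0,\qquad i\leftarrow i+1\bmod H,\qquad i\leftarrow K(i),\qquad i\leftarrow\lfloor i/2\rfloor,\qquad j\leftarrow\sigma_{i\bmod2}(j),$$

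where $\sigma_0,\sigma_1$ range over all maps on $[5]\cup\{\top\}$. One further command moves to the home state of the next copy.

The number of commands is constant and every state is a control state, so the machine has at most $CH$ states for an absolute constant $C$. Prescribe label 2 when $j=\top$, and label 1 otherwise.

An instruction is executed by loading a table address, applying $K$, shifting the required bit to the last position, and updating $j$. A trial ends by mapping $j=2$ to $\top$ while fixing $j=1$. It returns home by setting $j\leftarrow1$ and $i\leftarrow0$. Its word has length $\mathrm{poly}(\kappa)$ and depends on neither the key nor the labels. In a good copy, every label before the output equals 1.

Take the largest $H$ with $CH\log m\le\frac14\log n$. Then (2) holds, and

$$\kappa=\Theta\!\left(\frac{\log n\,\log\log n}{\log m}\right)=\omega(\log n).$$

Give the copies independent uniform keys. The input visits every copy in turn and runs $M=100(D+n)$ trials in each, on independent uniform values of $x$. Both the graph and the input are independent of $\gamma$. The input has length $T\le\sqrt n\,M\,\mathrm{polylog}(n)\le nM/100$. By hypothesis, the learner makes at most $M/50$ mistakes in expectation. It therefore makes $M/3$ or more with probability at most $3/50$.

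The distinguisher draws the labels and uses its challenge pairs in the first good copy. It draws the keys of all other copies itself and simulates them directly. This simulation has size $(nD)^{O(1)}$. If that size were at most $2^{\eta\kappa}$, then (∗) would contradict the bound $3/50$. Hence $(nD)^{O(1)}>2^{\eta\kappa}$, and since $\kappa=\omega(\log n)$,

$$D\ge2^{\Omega(\kappa)}=n^{\Omega(\log\log n/\log m)}.\qquad∎$$
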